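# Shapley Importance over Machine Learning Pipelines by Telescoping

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shapley value can trace the poor quality of a model back to individual source records. Karlaš et al. (2024) proved that it is computable in polynomial time for a $K$-nearest neighbor (KNN) classifier trained on the output of a map, fork, or one-to-many join pipeline. Their proof tracks pairs of boundary neighbors and compiles the resulting counting problems into decision diagrams. We give a self-contained proof of about one page that needs neither step. A telescoping identity writes the KNN utility as a sum of functions of label counts, and the generating polynomial of those counts is an explicit product. The running times also improve: from $O(N^4)$ to $O(N^3)$ for joins, from $O(M^2N^2)$ to $O(N+M\log M)$ for forks, and from $O(N^2)$ to $O(N\log N)$ for maps.

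## 1 Introduction

Repairing training data by hand is expensive, so it helps to know which records matter most. The Shapley value (Shapley, 1953) is a standard way to rank them. Its definition has exponentially many terms, but Jia et al. (2019) showed how to evaluate it quickly for KNN models.

Preprocessing complicates the picture. A source record may produce many training examples, and a training example may need two source records. Karlaš et al. (2024), cited below as DS after their system Datascope, proved that the problem remains tractable for three classes of pipelines, with exponents that do not depend on $K$.

Much of their proof deals with the *boundary*, the $K$-th nearest example that is present. Adding one source record can move the boundary a long way. DS therefore count coalitions by their boundary both before and after the addition. They compile a decision diagram for each boundary, restrict and sum pairs of diagrams, bound the size of the result, and count its models. Maps need a further argument to reach quadratic time. We show that there is no need to locate the boundary.

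**Contributions.**

- We express the KNN utility of any coalition through the label counts in fixed prefixes of the similarity order. This identity is the source of the simplification. (subsection 4.1)
- We derive one formula for the Shapley value and obtain all three tractability results of DS from it, with better bounds. (subsection 4.2, proofs in Appendix A)
- For completeness, we also prove the two conditional statements that DS use as intermediate steps, and recover their 1-NN bounds. The main proof uses none of these. (Appendices B and C)

## 2 Problem: Shapley Values of Source Tuples

**Shapley Value.** Let $A$ be a set of $N$ source tuples and let $u$ be a real function on its subsets. The Shapley value of $i\in A$ is

$$\varphi_i=\sum_{S\subseteq A\setminus\{i\}}q_{N,|S|}\,\big(u(S\cup\{i\})-u(S)\big),\qquad q_{n,\alpha}:=\frac1n\binom{n-1}{\alpha}^{-1}.\tag{1}$$

The weight $q_{N,|S|}$ is the probability that $S$ is the set of predecessors of $i$ in a uniformly random ordering of $A$.

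**KNN Utility.** A pipeline $f$ maps $A$ to $M\ge1$ labeled outputs, and each $S\subseteq A$ to a subset $f(S)$ of them. Fix a validation tuple. Number the outputs $t_1,\dots,t_M$ by decreasing similarity to it, breaking ties in a fixed way.

Let $\mathcal Y$ be the label set, and let $e_j\in\mathbb N^{\mathcal Y}$ be the unit vector of the label of $t_j$. The *tally* of a set of outputs is the sum of their vectors. We write $|\gamma|$ for the sum of the entries of a tally $\gamma$. The utility is

$$u(S)=g\big(\text{tally of the first }\min(K,|f(S)|)\text{ tuples of }f(S)\big),\tag{2}$$

where $g$ is an arbitrary given function on tallies of size at most $K$. For accuracy, $g(\gamma)$ indicates whether the vote $\gamma$ elects the validation label. Any tally-based rule for tied votes, or for fewer than $K$ voters, is allowed.

An *additive quality metric* in the sense of DS gives a scaled sum of such utilities, one per validation tuple. Equation 1 is linear in $u$, so we treat one validation tuple and multiply the running time by their number.

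**Cost Model.** As in DS, we count arithmetic operations, take the outputs and their similarities as given, and regard $K$ and $|\mathcal Y|$ as constants. Our hidden factors are polynomial in $K$, $|\mathcal Y|$ and the number of tallies, which DS also enumerate.

**Core Technical Problem.** The result to be proved is the following (DS, Corollaries 4.1–4.3). *The value $\varphi_i$ can be computed in time $O(N^4)$ for a one-to-many join of two tables with $M=O(N)$, in time $O(M^2N^2)$ for a fork, and in time $O(N^2)$ for a map.*

## 3 Canonical ML Pipelines

In each of the three classes, an output $t$ has a provenance set $p(t)\subseteq A$, and $t\in f(S)$ exactly when $p(t)\subseteq S$.

**Map pipelines.** Each $p(t)$ consists of one source tuple, called the *owner* of $t$. No tuple owns more than one output.

**Fork pipelines.** Again $p(t)$ consists of the owner alone, but a tuple may own any number of outputs.

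**One-to-many join pipelines.** The set $A$ is the disjoint union of a fact table $F$ and a dimension table $D$. Each fact $a\in F$ matches at most one tuple $d(a)\in D$. Every output has an owner $a\in F$ and provenance $\{a,d(a)\}$. Like Corollary 4.1 of DS, our result concerns a single dimension table.

## 4 Shapley Value over Canonical Pipelines

### 4.1 The KNN Utility is a Sum over Prefixes

Let $T_j(S)$ be the tally of $f(S)\cap\{t_1,\dots,t_j\}$. It counts all present tuples in the prefix, whether or not they are among the $K$ nearest.

Imagine reading the outputs in order and filling any vacant places among the $K$ voters with copies of the current label. Whether the current output is present then makes no difference, since it votes just like the copy it would replace. The utility changes only when the filler changes from $e_j$ to $e_{j+1}$. With $e_{M+1}:=0$, this change is

$$h_j(\gamma):=\begin{cases}g\big(\gamma+(K-|\gamma|)e_{j+1}\big)-g\big(\gamma+(K-|\gamma|)e_j\big),&|\gamma|<K,\\[2pt]0,&|\gamma|\ge K.\end{cases}$$

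**Lemma 4.1.** *For every $S\subseteq A$,*

$$u(S)=g(Ke_1)+\sum_{j=1}^M h_j\big(T_j(S)\big).\tag{3}$$

### 4.2 Computing the Shapley Value

The $j$-th term of Equation 3 depends only on the source tuples in $A_j:=p(t_1)\cup\dots\cup p(t_j)$. Let $n_j:=|A_j|$.

We record coalition sizes with a variable $s$ and tallies with monomials $z^\gamma:=\prod_{y\in\mathcal Y}z_y^{\gamma_y}$. Fix the tuple $i$ whose value is sought, and define

$$P_j:=\sum_{S\subseteq A_j}z^{T_j(S)}\prod_{a\in S}x_a,\qquad\text{where } x_i:=-1\text{ and }x_a:=s\text{ for }a\ne i.\tag{4}$$

The sign of $x_i$ will perform the subtraction in Equation 1. For a given $j$, let $w_a$ be the product of $z^{e_l}$ over the outputs $t_l$ with $l\le j$ that are owned by $a$. For a join, also let $F_d$ be the set of facts in $A_j$ that match $d$. We write $[s^\alpha z^\gamma]P$ for a coefficient of $P$.

**Theorem 4.1.** *For a canonical pipeline,*

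$$\varphi_i=-\sum_{j:\,i\in A_j}\ \sum_{\alpha<n_j}\ \sum_{|\gamma|<K}q_{n_j,\alpha}\;h_j(\gamma)\;[s^\alpha z^\gamma]P_j.\tag{5}$$

*For a map or a fork,*

$$P_j=\prod_{a\in A_j}(1+x_aw_a),\tag{6}$$

*and for a one-to-many join,*

$$P_j=\prod_{d\in D\cap A_j}\Big(\prod_{a\in F_d}(1+x_a)+x_d\prod_{a\in F_d}(1+x_aw_a)\Big).\tag{7}$$

The algorithm is to multiply out these products, discarding terms of total degree $K$ or more in $z$, and evaluate Equation 5. Each corollary below implies the corollary of DS with the same number. All proofs are in Appendix A.

**Corollary 4.1. (One-to-Many Join Pipelines)** *For a one-to-many join with $M=O(N)$, computing $\varphi_i$ takes $O(N^3)$ time.*

**Corollary 4.2. (Fork Pipelines)** *For a fork, computing $\varphi_i$ takes $O(N+M\log M)$ time.*

**Corollary 4.3. (Map Pipelines)** *For a map, computing $\varphi_i$ takes $O(N\log N)$ time.*

## 5 Related Work

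Most exact KNN valuation methods assume one training example per player, which is the map case. Jia et al. (2019) treat soft votes. Bax (2019) and Wang et al. (2024) treat majority votes by examining the neighbor that a new example displaces. Lyu & Peng (2026) follow that route to near-linear time, even for weighted two-class votes, so we do not claim the near-linear map bound as new. For players who own several examples, Jia et al. enumerate neighbor sets, with an exponent that grows with $K$. DS is the only earlier treatment we know of forks and joins with exponents independent of $K$.

The counting tools used here are classical. Computing Shapley values from generating polynomials, and dividing out a player's factor, go back to Mann & Shapley (1962), who credit the generating function method to Cantor. Mohammadi et al. (2025) use products like Equation 6 for product games. Li et al. (2011) use generating functions along a sorted order to rank probabilistic tuples. Equation 7 is an instance of the usual decomposition of a hierarchical query, applied to Shapley values by Livshits et al. (2020) and Standke & Kimelfeld (2025).

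Our addition is Lemma 4.1, which lets these tools apply without conditioning on any neighbor. For $K=1$ it is essentially the layer decomposition of the airport game (Littlechild & Owen, 1973). Its summands are fixed-radius utilities, a type that Wang et al. (2023) proposed as a substitute for KNN. We have not seen the identity for general $K$ and $g$ elsewhere.

## 6 Conclusion and Outlook

The tractability of KNN Shapley values over canonical pipelines follows from a telescoping sum and the distributive law. Lemma 4.1 uses nothing about provenance, so it can also serve for other pipelines whose prefix tallies can be counted efficiently. Our results concern exact arithmetic. We have not studied floating-point behavior or run experiments.

## A Proofs

### A.1 Proof of Lemma 4.1

Fix $S$. For $1\le j\le M+1$, list in order the vectors $e_l$ with $l<j$ and $t_l\in f(S)$, and append $K$ copies of $e_j$ as filler. Let $H_j$ be $g$ applied to the sum of the first $K$ entries. Then $H_1=g(Ke_1)$, and $H_{M+1}=u(S)$ because $e_{M+1}=0$.

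For $j\le M$, replacing "$l<j$" by "$l\le j$" does not change $H_j$, since it at most adds one more copy of $e_j$ to the filler. After this replacement, the lists for $H_j$ and $H_{j+1}$ begin with the same vectors, whose sum is $T_j(S)$, and differ only in their fillers. If $|T_j(S)|\ge K$, the filler is not reached. Otherwise exactly $K-|T_j(S)|$ of its entries are used. Hence $H_{j+1}-H_j=h_j(T_j(S))$, and summing over $j$ gives Equation 3. $\square$

### A.2 Proof of Theorem 4.1

The constant in Equation 3 cancels in Equation 1. So $\varphi_i$ is the sum over $j$ of the Shapley values of $i$ in the games $S\mapsto h_j(T_j(S))$.

The $j$-th game depends only on $S\cap A_j$. If $i\notin A_j$, the value of $i$ is therefore zero. Otherwise we may compute it with player set $A_j$, because a uniformly random ordering of $A$ induces a uniformly random ordering of $A_j$. Pairing $S$ with $S\cup\{i\}$ in Equation 4 gives

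$$-P_j=\sum_{S\subseteq A_j\setminus\{i\}}s^{|S|}\big(z^{T_j(S\cup\{i\})}-z^{T_j(S)}\big).$$

The linear map $s^\alpha z^\gamma\mapsto q_{n_j,\alpha}h_j(\gamma)$ turns the right side into Equation 1 for this game. This proves Equation 5.

For a map or a fork, $z^{T_j(S)}=\prod_{a\in S}w_a$, so expanding Equation 6 gives Equation 4.

For a join, the groups $\{d\}\cup F_d$ partition $A_j$, and choosing $S$ means choosing a subset of each group. If $d$ is left out, its group produces no outputs. If $d$ is chosen, each chosen $a\in F_d$ contributes the factor $w_a$ to $z^{T_j(S)}$. These two cases are the two summands in Equation 7. $\square$

### A.3 Proof of Corollaries 4.1–4.3

Sorting takes $O(M\log M)$ time. A table of factorials, built in $O(N)$ time, gives each $q_{n,\alpha}$ in constant time. Equation 5 reads only coefficients with $|\gamma|<K$, so we compute modulo the monomials of total degree $K$ in $z$. A polynomial of degree $r$ in $s$ then has $O(r+1)$ coefficients.

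*Joins.* Fix $j$, and find the groups and the monomials $w_a$ in $O(N)$ time. For a group of $b$ tuples, the factor in Equation 7 has degree at most $b$ in $s$. Expanding it takes $O(b^2)$ operations, and multiplying it into the running product takes $O(bN)$. The group sizes sum to at most $N$, so $P_j$ and its contribution to Equation 5 cost $O(N^2)$. There are $M=O(N)$ values of $j$, for a total of $O(N^3)$.

*Forks and maps.* Every $w_a$ in Equation 6 has positive degree in $z$. Thus the degree in $s$ of each term is at most its degree in $z$, and $P_j$ has only $O(1)$ coefficients.

Start from $P_0=1$. Passing from $P_{j-1}$ to $P_j$ introduces or changes one factor, that of the owner $a$ of $t_j$. If $a$ already has a factor, remove it by multiplying by

$$(1+x_aw_a)^{-1}=\sum_{k=0}^{K-1}(-x_aw_a)^k,$$

which is valid because $w_a^K=0$ in the truncated ring. Then multiply $w_a$ (initially $1$) by $z^{e_j}$ and multiply in the new factor. Each $j$ costs $O(1)$, including its contribution to Equation 5. The total is $O(N+M\log M)$, and for a map $M\le N$. $\square$

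The polynomial coefficients above are integers of $O(N)$ bits, and the weights have denominators dividing $N!$. For rational $g$, the algorithms therefore also use polynomially many bit operations.

## B The Conditional Statements about Counting Oracles

DS reach their corollaries through two conditional statements, their Theorems 4.1 and 4.2. We include them so that all results of their Section 4 are covered. The arguments are essentially theirs, apart from the treatment of coalitions with fewer than $K$ outputs.

Here $f$ may be any monotone pipeline with $M$ polynomial in $N$. The *counting oracle* $\omega_i(\alpha,\gamma',\gamma'',t',t'')$ is the number of sets $S\subseteq A\setminus\{i\}$ of size $\alpha$ such that $f(S)$ has $K$-th tuple $t'$ and top-$K$ tally $\gamma'$, while $f(S\cup\{i\})$ has $K$-th tuple $t''$ and top-$K$ tally $\gamma''$.

DS leave the case $|f(S)|<K$ unspecified. We allow either of two conventions:

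- **(a)** There are $K$ dummy outputs, always present and ranked last, with an extra label that $g$ ignores.
- **(b)** Such coalitions have utility zero, and the oracle does not count them.

**Proposition B.1.** *A polynomial-time counting oracle yields $\varphi_i$ in polynomial time.*

*Proof.* Under (a), each $S$ is counted by exactly one of the $O(NM^2)$ oracle entries. So $\varphi_i$ is the sum of these entries with weights $q_{N,\alpha}(g(\gamma'')-g(\gamma'))$.

Under (b), let $W_\alpha$ be the total utility of the coalitions of size $\alpha$, and $W^a_\alpha$ the total over those that omit $a$. For $\alpha<N$, monotonicity gives $W^a_\alpha=\sum g(\gamma')\,\omega_a(\alpha,\gamma',\gamma'',t',t'')$, summed over the last four arguments. Double counting gives $W_\alpha=\sum_aW^a_\alpha/(N-\alpha)$. With $W_N=u(A)$ and $W^a_N=0$, Equation 1 becomes

$$\varphi_i=\sum_{\alpha<N}q_{N,\alpha}\big(W_{\alpha+1}-W^i_{\alpha+1}-W^i_\alpha\big).\qquad\square$$

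An *additive decision diagram*, as used by DS, is a rooted acyclic graph with one sink. Every other node tests whether a source tuple is in $S$ and has one outgoing edge per answer. Every root-to-sink path tests each variable exactly once. Edges carry increments, and the value of $S$ is their sum along its path. Values lie in a set $\mathcal E$ of $O(N)$ nonnegative triples $(\alpha,\gamma',\gamma'')$, or equal an absorbing symbol $\infty$, which also stands for sums that are out of range.

Given $i,t',t''$, let $\phi(S)$ for $S\subseteq A\setminus\{i\}$ consist of $|S|$, the tally of $f(S)$ up to and including $t'$, and the tally of $f(S\cup\{i\})$ up to and including $t''$. Set $\phi(S)=\infty$ if $t'\notin f(S)$ or $t''\notin f(S\cup\{i\})$.

**Proposition B.2.** *Given a polynomial-size diagram for $\phi$, the entries $\omega_i(\cdot,\cdot,\cdot,t',t'')$ are computable in polynomial time.*

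*Proof.* A present tuple is the $K$-th one exactly when the tally up to it has size $K$. So for $|\gamma'|=|\gamma''|=K$, the oracle counts the root-to-sink paths of value $(\alpha,\gamma',\gamma'')$. At each node, tabulate the paths to the sink by their value in $\mathcal E$. The sink has one path, of value zero. The table of any other node is the sum of its children's tables, each shifted by the increment of its edge. This costs $O(N)$ per node. $\square$

## C Special Case: 1-Nearest-Neighbor Classifiers

For $K=1$, truncation turns Equation 6 into $P_j=1$. For maps and forks, Equation 5 then reads

$$\varphi_i=\sum_{j:\,i\in A_j}\frac{g(e_j)-g(e_{j+1})}{n_j}.$$

These are suffix sums of one sequence, so a single backward pass gives the values of all source tuples. Only the nearest output of each owner can affect a 1-NN prediction, and the others can be dropped while the input is read. The remaining work is $O(N\log N)$, as in Corollaries F.1 and F.2 of DS. For maps we have $n_j=j$, which recovers the $K=1$ recursion of Jia et al. (2019).
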